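\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Gershgorin Disc Perfect Alignment via\\ the Comparison Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Given a generalized Laplacian $\M$ of a connected, balanced signed graph,
the Gershgorin disc perfect alignment (GDPA) theorem of Yang, Cheung and Hu
says that rescaling $\M$ by a first eigenvector $\bv$ moves every disc
left-end to the smallest eigenvalue $\lmin$. We give a short, self-contained
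proof of the full theorem, including the fact that $\bv$ has no zero entry.
The key observation is that alignment is the eigenvalue equation
$\Cm|\bv|=\lmin|\bv|$, where $\Cm$ is $\M$ with each off-diagonal entry
replaced by minus its modulus. This equation follows from one determinant
expansion and one termwise inequality. The proof needs neither the
Perron-Frobenius theorem nor a two-coloring of the nodes, and it never
determines the sign of an entry of $\bv$.
\end{abstract}

\begin{IEEEkeywords}
Signed graphs, graph Laplacian, Gershgorin circle theorem, comparison matrix
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

\IEEEPARstart{T}{he} \textit{left-ends} of the Gershgorin discs of a real
symmetric matrix $\M$ give a cheap lower bound on its smallest eigenvalue
$\lmin$. The bound can be poor, but a diagonal similarity transform changes
the disc radii while keeping the spectrum. It is therefore natural to ask for
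a transform that makes the bound exact.

Yang, Cheung and Hu \cite[Theorem~3]{ych} found one for every generalized
Laplacian of a connected, balanced signed graph: scale by the reciprocals of
the entries of a first eigenvector $\bv$. This result, \textit{Gershgorin disc
perfect alignment} (GDPA), lets them trade a positive definite cone constraint
for linear constraints in metric learning. It has also been applied to point
cloud sampling \cite{dinesh}.

Their proof starts from the fact that each row of the scaled matrix sums to
$\lmin$. Such a row sum is a disc left-end only when the off-diagonal entries
in the row are non-positive. Hence the sign pattern of $\bv$ has to be found,
and almost all of the work goes into finding it.

In this paper, we show that this work can be skipped. A disc radius sees only
the moduli of the entries of $\M$ and $\bv$, and we prove the required identity
between these moduli directly. The only tools are the permutation expansion of
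a determinant and the spectral theorem for symmetric matrices.

Section~\ref{sec:related} discusses earlier arguments and the ideas that we
borrow. Section~\ref{sec:gdpa} contains the complete proof.
Section~\ref{sec:compare} compares it with the known route, and
Section~\ref{sec:conclude} concludes.

\section{Related Work}
\label{sec:related}

The relevant literature falls into two groups: arguments that find the signs
of a first eigenvector, and arguments that compare a signed matrix with an
unsigned one.

\subsection{Sign-based Arguments}

GDPA was proved for positive graphs in \cite{ych0} and for balanced signed
graphs in \cite{ych}. The proof in \cite{ych} two-colors the nodes by the
\textit{Cartwright-Harary theorem} (CHT) \cite{cht}. It then \textit{switches}
to a positive graph, by negating the rows and columns of one color, and shifts
the diagonal. Next it shows that an auxiliary non-negative matrix has spectral
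radius one, and applies the \textit{Perron-Frobenius theorem} (PF). Finally,
it switches back and checks signs color by color.

A leaner form of this route is standard in signed graph theory. For example,
Ge and Liu \cite[Section~3.2]{geliu} obtain the sign structure of the first
eigenvector in the balanced case directly from switching and PF. One further
sign check then gives GDPA. In contrast, our proof uses no coloring, no
switching and no PF.

\subsection{Comparison-based Arguments}

The comparison matrix goes back to Ostrowski, and its connection with scaled
Gershgorin discs is classical; see \cite{varga}. Both of our ingredients are
known as well, although we prove them here.

First, Acharya \cite{acharya} showed that a weighted network is balanced
exactly when it has the same spectrum as its unsigned counterpart.
Lemma~\ref{lem:spec} is the easy direction of that criterion, with an
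arbitrary diagonal.

Second, replacing an extremal vector by its moduli and propagating zeros along
edges is the textbook way to begin a proof of PF for symmetric matrices
\cite[Section~2.6]{humphreys}. The closest uses that we know of are those of
Watanabe \cite[Lemma~7.1]{watanabe} and of Verma and Sahoo
\cite[Theorem~3.1]{verma}. They identify the moduli of an extremal eigenvector
with a Perron vector, in order to characterize equality in a spectral bound.

Our contribution is to observe that these two ingredients already finish the
proof of GDPA, once the theorem is read as a statement about $|\bv|$.

\section{Gershgorin Disc Perfect Alignment}
\label{sec:gdpa}

After fixing notation, we state the theorem and prove it for positive and
signed graphs at once.

\subsection{Graph Laplacian and Comparison Matrices}

Let $\cG$ be an undirected graph on nodes $1,\ldots,K$. Each edge $(i,j)$,
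$i\neq j$, has a non-zero real weight $w_{ij}=w_{ji}$, and $w_{ij}=0$ for
non-adjacent nodes. Node $i$ has a self-loop weight $u_i\in\mathbb{R}$. The
\textit{generalized graph Laplacian} $\M$ has entries
\begin{equation*}
M_{ii}=u_i+\sum_{j\neq i}w_{ij},\qquad M_{ij}=-w_{ij}\quad(i\neq j).
\end{equation*}
Thus the diagonal is arbitrary, and $\M$ may be indefinite. The graph is
\textit{irreducible} if it is connected.

\begin{definition}
$\cG$ is balanced if each of its cycles has an even number of negative edges.
Equivalently, the product of the weights around each cycle is positive.
Self-loops do not count as cycles.
\end{definition}

We define the \textit{comparison matrix} $\Cm$ of $\M$, keeping the diagonal
unchanged, by
\begin{equation*}
C_{ii}=M_{ii},\qquad C_{ij}=-|M_{ij}|\quad(i\neq j).
\end{equation*}

A \textit{first eigenvector} is a real eigenvector for the smallest eigenvalue.
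We use Rayleigh's principle in the following form. If $\A$ is real symmetric
with smallest eigenvalue $\lambda$, then
\begin{equation}
\x^\top\A\x\le\lambda\,\x^\top\x
\quad\Longrightarrow\quad \A\x=\lambda\x .
\label{eq:rayleigh}
\end{equation}
Indeed, let $\x$ have coordinates $\alpha_k$ in an orthonormal eigenbasis with
eigenvalues $\lambda_k$. The hypothesis reads
$\sum_k(\lambda_k-\lambda)\alpha_k^2\le0$, so $\alpha_k=0$ whenever
$\lambda_k>\lambda$.

\subsection{Gershgorin Discs}

The $i$-th Gershgorin disc of a real matrix $\B$ has center $B_{ii}$ and radius
$\sum_{j\neq i}|B_{ij}|$. Its left-end is the center minus the radius. For
example,
\begin{equation}
\M=\begin{bmatrix}6&-2&1\\-2&3&2\\1&2&6\end{bmatrix}
\label{eq:example}
\end{equation}
belongs to a triangle with two negative edges, which is balanced. Its
eigenvalues are $1,7,7$, but its left-ends are $3,-1,3$. So the discs fail to
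certify that $\M$ is positive definite.

\subsection{GDPA for Balanced Signed Graphs}

\begin{theorem}[Yang, Cheung and Hu \cite{ych}]
\label{thm:gdpa}
Suppose that $\cG$ is irreducible and balanced. Let $\M$ be its generalized
Laplacian, $\lmin$ the smallest eigenvalue of $\M$, and $\bv$ any first
eigenvector. Then $v_i\neq0$ for all $i$, and for
$\Sm=\mathrm{diag}(1/v_1,\ldots,1/v_K)$ the matrix $\B=\Sm\M\Sm^{-1}$ satisfies
\begin{equation}
B_{ii}-\sum_{j\neq i}|B_{ij}|=\lmin,\qquad\forall i.
\label{eq:aligned}
\end{equation}
\end{theorem}

In example \eqref{eq:example}, $\bv=[1,\,2,\,-1]^\top$ gives
\begin{equation*}
\B=\begin{bmatrix}6&-4&-1\\-1&3&-1\\-1&-4&6\end{bmatrix},
\end{equation*}
whose three left-ends all equal $\lmin=1$.

Balance enters the proof only through the next lemma.

\begin{lemma}[cf.\ Acharya \cite{acharya}]
\label{lem:spec}
If $\cG$ is balanced, then $\M$ and $\Cm$ have the same eigenvalues.
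\end{lemma}

\begin{proof}
Expanded over permutations $\pi$, the polynomial $\det(t\I-\M)$ equals
\begin{equation*}
\sum_{\pi}\operatorname{sgn}(\pi)
\prod_{i\,|\,\pi(i)=i}(t-M_{ii})\prod_{i\,|\,\pi(i)\neq i}w_{i\pi(i)} .
\end{equation*}
Split the last product along the cycles of $\pi$. A transposition contributes
$w_{ij}^2\ge0$. A longer cycle contributes either zero or the product of the
weights around a cycle of $\cG$, which is positive. So no term changes when
every $w_{ij}$ in the last product is replaced by $|w_{ij}|$, and this
replacement gives $\det(t\I-\Cm)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gdpa}]
Put $x_i=|v_i|$. For all $i,j$ we have $C_{ij}x_ix_j\le M_{ij}v_iv_j$, so
\begin{equation*}
\x^\top\Cm\x\;\le\;\bv^\top\M\bv\;=\;\lmin\,\x^\top\x .
\end{equation*}
By Lemma~\ref{lem:spec}, $\lmin$ is also the smallest eigenvalue of $\Cm$.
Hence \eqref{eq:rayleigh} gives $\Cm\x=\lmin\x$, that is,
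\begin{equation}
M_{ii}|v_i|-\sum_{j\neq i}|M_{ij}v_j|=\lmin|v_i|,\qquad\forall i.
\label{eq:key}
\end{equation}
If $v_i=0$, then \eqref{eq:key} forces $v_j=0$ at every neighbor $j$ of $i$,
and connectivity gives $\bv=\mathbf{0}$, which is impossible. We may therefore
divide \eqref{eq:key} by $|v_i|$. Since $B_{ij}=M_{ij}v_j/v_i$, the result is
\eqref{eq:aligned}.
\end{proof}

\noindent\textbf{Remark}: The intermediate results of \cite{ych} now come out
as by-products. A positive graph is balanced, so \cite[Theorem~1]{ych} is a
special case of Theorem~\ref{thm:gdpa}. For such a graph $\Cm=\M$, so $\x$ is
the strictly positive first eigenvector of \cite[Lemma~1]{ych}.

\section{Comparison with Sign-based Proofs}
\label{sec:compare}

The proof in \cite{ych} can be shortened by standard means, so it is not the
right benchmark on its own. The simplest earlier route that we know combines
switching, as in \cite{geliu}, with the variational proof of symmetric PF, as
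in \cite{humphreys}. Written out from the definitions, it has six steps:
\begin{enumerate}
\item Color the nodes along a spanning tree, and use balance to check the
remaining edges.
\item Switch by this coloring to show that $\M$ and $\Cm$ are similar.
\item Show that the moduli of a first eigenvector of $\Cm$ again form a first
eigenvector.
\item Exclude zero entries by connectivity.
\item Show that every first eigenvector of $\Cm$ has constant sign, for
instance by proving that $\lmin$ is simple.
\item Switch back to obtain the signs of $\bv$, deduce that $B_{ij}\le0$ for
$i\neq j$, and identify the left-ends with the row sums of $\B$.
\end{enumerate}
That argument becomes brief if one quotes CHT for step~1 and PF for
steps~3--5, but the quoted theorems then contain the work.

Our proof replaces steps~1 and~2 by a single determinant expansion, which uses
the definition of balance as it stands. Equal eigenvalues suffice, because no
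eigenvector is ever carried back from $\Cm$ to $\M$. We keep the ideas of
steps~3 and~4, but apply them directly to the given eigenvector of $\M$.
Steps~5 and~6 disappear, since \eqref{eq:key} is already the conclusion.

\section{Conclusion}
\label{sec:conclude}

With its denominators cleared, GDPA says that $|\bv|$ is a first eigenvector
of the comparison matrix. Balance makes that matrix cospectral with $\M$,
Rayleigh's principle gives the eigenvalue equation, and connectivity permits
the division by $|v_i|$. This proves the theorem for every first eigenvector
of every irreducible, balanced signed graph, with self-loops of either sign.

\end{document}
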